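# The Memory Needed to Train Sparse $\ell_1$, $\ell_2$ and $\ell_p$ Center Classifiers Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse center classifier selects $k$ out of $m$ features while fitting one center to each of two classes. Calafiore and Fracastoro trained its $\ell_1$ and $\ell_2$ versions exactly in quasi-linear time, and noted that the $\ell_2$ version can be trained online with $O(m)$ memory. We determine, up to logarithmic factors, the memory needed to come within a factor $1+\varepsilon$ of the optimal objective in one pass over $n$ observations. It is $\min\{k/\varepsilon^2,m\}$ bits for $\ell_2$ and $\min\{k/\varepsilon,\sqrt{mk/\varepsilon},mn\}$ bits for $\ell_1$. Thus the $\ell_1$ classifier needs less memory at moderate accuracy, but training it exactly essentially requires storing the dataset. We obtain the optimal tradeoff for every real exponent $p\ge1$, and find that exact training with memory nearly linear in $m$ is possible precisely when $p$ is an even integer. The lower bounds are unconditional, and hold for randomized algorithms that only name the selected features.

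## 1 Introduction

Center-based classifiers are attractive for very large datasets because they are cheap to train. At this scale, storage is often a tighter constraint than time: each observation may be seen only once, and even one counter per feature may be too much.

Calafiore and Fracastoro [5] showed that the optimal features for the $\ell_1$ and $\ell_2$ center classifiers are found by ranking one score per feature. The $\ell_2$ scores depend only on the class means, which gives an online method storing $O(m)$ numbers [5, Remark 3]. The $\ell_1$ scores involve three medians per feature, and no online method is given for them.

Other work bears on parts of this problem. CountSketch [7] has been used for feature selection in gradient-trained models [1]. With one observation per class, the selection problem of [5] is that of sparse recovery with $k$-sparse output. Price and Woodruff [11] showed that this takes about $k/\varepsilon^p$ linear measurements for $p=1,2$. For a single scalar stream, an exact median needs linear memory [10], and approximating the absolute or hinge loss at a query point needs about $\varepsilon^{-1/2}$ bits [2]. Li, Lin and Woodruff [9] extended the latter lower bound to $\varepsilon^{-1/(p+1)}$ for every $p$ that is not an even integer, and matched it for integer $p$. Applied to each feature, these summaries train the $\ell_1$ classifier with about $m/\sqrt\varepsilon$ bits.

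In this paper we find the joint dependence of the optimal memory on $m,n,k$ and $\varepsilon$, for $k\le m/2$ and every $p\geq1$. For the two classifiers of [5] it is as follows, up to logarithmic factors.

| | $\varepsilon\ge\sqrt{k/m}$ | $k/m\le\varepsilon\le\sqrt{k/m}$ | $\varepsilon\le k/m$ |
|---|---|---|---|
| $\ell_2$ | $k/\varepsilon^2$ | $m$ | $m$ |
| $\ell_1$ | $k/\varepsilon$ | $k/\varepsilon$ | $\min\{\sqrt{mk/\varepsilon},\,mn\}$ |

The main lower bound hides many bits in every feature, in such a way that a single final observation decides which bits the selected features reveal. The matching algorithm lets the features share one memory budget, estimates the nonlinear scores after hashing, and recovers the class centers in the same pass.

## 2 Preliminaries on sparse center classifiers

Let $X$ be a data matrix with columns $x^{(j)}\in\mathbb R^m$ and rows $X_i$. The columns are divided into nonempty classes $\mathcal J^+,\mathcal J^-$ of sizes $n_+,n_-$. Set $w_j=1/n_\pm$ for $j\in\mathcal J^\pm$, and fix a real $p\ge1$. The sparse $\ell_p$-center classifier solves

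$$\min_{\|\theta^+-\theta^-\|_0\le k}\ \sum_{j\in\mathcal J^+}w_j\|x^{(j)}-\theta^+\|_p^p+\sum_{j\in\mathcal J^-}w_j\|x^{(j)}-\theta^-\|_p^p, \tag{1}$$

and labels $x$ by the sign of $\|x-\theta^-\|_p^p-\|x-\theta^+\|_p^p$. The cases $p=1,2$ are those of [5].

For a row $z$ with one entry per observation, define

$$\|z\|^p=\sum_jw_j|z_j|^p,\qquad f_z^\pm(\theta)=\sum_{j\in\mathcal J^\pm}w_j|z_j-\theta|^p .$$

Its *pooled dispersion*, *within-class dispersion* and *gain* are

$$d(z)=\min\,(f_z^++f_z^-),\qquad v(z)=\min f_z^++\min f_z^-,\qquad g(z)=d(z)-v(z)\ge0 .$$

For $z=X_i$ we write $f_i^\pm,d_i,v_i,g_i$. As in [5], problem (1) decouples over features. If the centers may differ only on a set $\mathcal D$, the best objective value is

$$J(\mathcal D)=\sum_{i\in\mathcal D}v_i+\sum_{i\notin\mathcal D}d_i=\sum_id_i-\sum_{i\in\mathcal D}g_i .$$

Hence a set $\mathcal D^*$ of $k$ largest gains is optimal. We put $J^*=J(\mathcal D^*)$ and $\tau=J^*/k$, and note that

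$$\sum_iv_i\le J^*,\qquad \sum_{i\notin\mathcal D}d_i\le J(\mathcal D). \tag{2}$$

## 3 Online sparse center classifiers

At most $n$ labeled observations arrive in arbitrary order. Their entries are integers of magnitude at most $W$. An online algorithm knows $m,n,k,\varepsilon,W$ and may read the current observation freely. Its *memory* is the largest number of bits it keeps between observations. Running time is not restricted.

**Definition 1 (Online selector).** An online selector outputs a set $\mathcal D$ with $|\mathcal D|\le k$. On every fixed input sequence, it must satisfy $J(\mathcal D)\le(1+\varepsilon)J^*$ with probability at least $2/3$.

**Definition 2 (Online trainer).** An online trainer also outputs $\theta_i^\pm$ for $i\in\mathcal D$. With the same probability, it must satisfy

$$\sum_{i\in\mathcal D}\big(f_i^+(\theta_i^+)+f_i^-(\theta_i^-)\big)+\sum_{i\notin\mathcal D}d_i\le(1+\varepsilon)J^* .$$

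The coordinates outside $\mathcal D$ cancel from the discrimination function, so a trainer specifies the classifier completely. Every trainer is also a selector.

Throughout, constants depend only on $p$, and $\tilde O,\tilde\Theta$ hide powers of $\log(mnW)$. We assume $1\le k\le m/2$, $n\ge2$, $0\le\varepsilon\le\varepsilon_0$ and $W\ge C_0(m+n)$, where $\varepsilon_0$ is a small constant and $C_0$ a large one. Let

$$B_p=\begin{cases}k/\varepsilon^p,&p\le2,\\ k^{2/p}m^{1-2/p}/\varepsilon^2,&p\ge2,\end{cases}\qquad T_p=\begin{cases}1,&p\text{ an even integer},\\ \min\{n,(k/(m\varepsilon))^{1/(p+1)}\},&\text{otherwise},\end{cases}$$

with $1/0=\infty$. The next two sections show that the optimal memory for both tasks is, up to logarithmic factors,

$$M_p=\begin{cases}B_p,&\varepsilon\ge(k/m)^{1/p},\\ m,&k/m\le\varepsilon\le(k/m)^{1/p},\\ mT_p,&\varepsilon\le k/m.\end{cases} \tag{3}$$

Observe that $B_p\le m$ exactly when $\varepsilon\ge(k/m)^{1/p}$.

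## 4 Lower bounds for online feature selection

Both constructions below use the following communication bound. Its proof, in Section 7.1, adapts the Hellinger distance argument of [4].

**Proposition 1 (Selecting the larger half of a block).** *Let $A\geq1$ be an integer, and let a finite set $\mathcal I$ be partitioned into blocks of size $2k$. For $i\in\mathcal I$ let $\xi_i=U_i+Z_i$, where $U_i$ is uniform on $\{0,\dots,A-1\}$ and $Z_i$ is uniform on $\{0,1\}$. These variables and a random seed $\omega$ are all independent. For a $k$-subset $\mathcal D$ of a block $Q$, put*

$$\operatorname{def}(\mathcal D)=\max_{\mathcal T\subset Q,\ |\mathcal T|=k}\ \sum_{i\in \mathcal T}\xi_i-\sum_{i\in\mathcal D}\xi_i .$$

*Let $\Pi$ be an $S$-bit function of $(\xi,\omega)$. Suppose that, for each block $Q$, a $k$-subset $\mathcal D_Q\subset Q$ is computed from $\Pi$, $\omega$ and $(U_i)_{i\notin Q}$. Suppose also that, for every $Q$ and every value of $(U,Z)$, we have $\operatorname{def}(\mathcal D_Q)\le kA/100$ with probability at least $2/3$ over $\omega$. Then $S=\Omega(|\mathcal I|/A^2)$.*

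In both applications, $\Pi$ is the memory of the selector after it has read the positive class. The negative class is one further observation. It will be chosen so that a prescribed set $Q$ of $2k$ features has gains at least as large as all the others. We then extend $\mathcal D\cap Q$ arbitrarily to a $k$-subset $\mathcal D_Q$ of $Q$, and this set satisfies $J(\mathcal D_Q)\le J(\mathcal D)$.

### 4.1 Two observations

For $p=1,2$, this first construction is essentially that of [11]. Let $N\le m$ be a positive multiple of $2k$, let $\mathcal I=\{1,\dots,N\}$, and set all other features to zero. Put

$$H=\lceil(N/k)^{1/p}\rceil,\qquad A=\max\{1,\lceil100(1+2^p)\varepsilon H\rceil\}.$$

Since $\varepsilon_0$ is small, $A\le H$. The positive observation is $\xi$. For a block $Q$, the negative observation equals $-H$ on $Q$ and $U_i$ at every other $i\in\mathcal I$.

All $v_i$ vanish. The quantity $2^{p-1}g_i$ equals $(H+\xi_i)^p$ on $Q$ and is at most $1$ elsewhere. Therefore

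$$2^{p-1}J^*\le N+k(2H)^p\le(1+2^p)kH^p,\qquad 2^{p-1}\big(J(\mathcal D_Q)-J^*\big)\ge H^{p-1}\operatorname{def}(\mathcal D_Q).$$

When the selector succeeds, $\operatorname{def}(\mathcal D_Q)\le(1+2^p)\varepsilon kH\le kA/100$. Proposition 1 gives

$$S=\Omega\big(\min\{N,\ k^{2/p}N^{1-2/p}/\varepsilon^2\}\big).$$

For $p\ge2$ take $N$ as large as possible. For $p\le2$ take it as large as possible subject to $N\le k/\varepsilon^p$. In both cases,

$$S=\Omega(\min\{m,B_p\}). \tag{4}$$

### 4.2 Many bits per feature

Suppose now that $p$ is not an even integer and $\varepsilon\le k/m$.

*Encoding one bit.* Let $r=\lfloor p\rfloor+2$, so that $r>p+1$. Let $G_0$ and $G_1$ be the multisets of even and of odd $l\in\{0,\dots,r\}$, where $l$ has multiplicity $\binom rl$. Each has $2^{r-1}$ elements. Up to sign, the continuous function

$$\psi(u)=\sum_{l\in G_1}|l-u|^p-\sum_{l\in G_0}|l-u|^p$$

is an $r$th finite difference. For $u\notin[0,r]$, the mean value theorem for differences gives

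$$|\psi(u)|=|p(p-1)\cdots(p-r+1)|\,|l'-u|^{p-r}\quad\text{for some }l'\in[0,r].$$

Hence $|\psi(u)|=O((1+|u|)^{p-r})$, and $\psi(-1)\ne0$ when $p$ is not an integer. When $p$ is odd, the $r$th difference of the polynomial $(l-\frac12)^p$ vanishes. Taking absolute values changes only its term $l=0$, so $|\psi(\frac12)|=2^{1-p}$.

After exchanging $G_0$ and $G_1$ if necessary, we thus have $a:=\psi(u_0)>0$ for some $u_0\in\{-1,\frac12\}$. Let $\gamma=1/1000$. Fix an even integer $K\geq2$ such that $|\psi(u)-a|\le\gamma a$ whenever $|u-u_0|\le2/K$.

*The positive class.* Let $N$ be the largest multiple of $2k$ not exceeding $m$. Divide the first $N$ features into groups of size $2k$, and set the others to zero. Let $t\geq1$ be an integer, and take independent uniform bits $\xi_{i,s}$ for $i\le N$ and $s\le t$. Put $\xi_{i,s}=0$ for $t<s\le2t$. With a large integer constant $L$ and $b_s=L(t+s)$, feature $i$ takes the values

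$$\pm(b_s+l),\qquad s=1,\dots,2t,\quad l\in G_{\xi_{i,s}} .$$

Thus $n_+=2^{r+1}t$. Let $F$ denote the function $n_+f_i^+$ when all bits are zero. In general,

$$n_+f_i^+=F+P_i,\qquad P_i(\theta)=\sum_{s\le t}\xi_{i,s}\big(\psi(\theta-b_s)+\psi(-\theta-b_s)\big).$$

For $s\le t$, define the window $I_s=b_s+u_0+[-2/K,2/K]$. On $I_s$, the terms of $P_i$ other than $\xi_{i,s}\psi(\theta-b_s)$ total $O(\sum_{j\ge1}(Lj)^{p-r})=O(L^{p-r})$. The same bound holds for $P_i(0)$. We can therefore fix $L$, independently of $t$, so that

$$|P_i(0)|\le\gamma a,\qquad |P_i(\theta)-a\xi_{i,s}|\le2\gamma a\quad\text{for }\theta\in I_s. \tag{5}$$

*Moving the pooled center into a window.* We claim the following for all $t$ above a constant $t_0$. For each $s\le t$ there is a multiple $q_s=O(t)$ of $1/K$ such that

$$\Phi_s(\theta)=F(\theta)+n_+|\theta-q_s|^p$$

has a minimizer $\theta_s\in I_s$, and exceeds its minimum by at least $a$ at both endpoints of $I_s$.

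For $p=1$, take $q_s=b_s+u_0$. At least half of the values lie to the left of $I_s$, and at least a quarter lie to its right. The slopes of $F$ on $I_s$ thus belong to $[0,n_+/2]$. So $\theta_s=q_s$, and $\Phi_s$ grows at rate at least $n_+/2$ on both sides. This proves the claim for large $t$.

For $p>1$, the function $F$ is even, convex and continuously differentiable. A point $\theta\ge0$ minimizes $F+n_+|\cdot-q|^p$ exactly when

$$q=\theta+\big(F'(\theta)/(pn_+)\big)^{1/(p-1)} .$$

The right side is continuous and increases at least as fast as $\theta$. It therefore equals a multiple $q_s$ of $1/K$ at some $\theta_s\in b_s+u_0+[0,1/K]$. Since $F'(\theta_s)=O(n_+t^{p-1})$, we have $q_s=O(t)$. The $n_+/2$ values below zero are at distance $\Theta(t)$ from $I_s$, so $\Phi_s$ is strongly convex on $I_s$ with modulus $\Omega(t^{p-1})$. Both endpoints are at distance at least $1/K$ from $\theta_s$, and the claim follows.

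*Reading the bits.* We use Proposition 1 with $A=1$ and blocks $Q\times\{s\}$, where $Q$ is a group and $s\le t$. For this block, the negative observation equals $q_s$ on $Q$ and $0$ elsewhere.

Every $f_i^+$ is even and convex, hence minimized at $0$. It follows that $g_i=0$ outside $Q$, and that $n_+v_i=F(0)+P_i(0)$ on $Q$.

For $i\in Q$, the convex function $n_+(f_i^++f_i^-)=\Phi_s+P_i$ is larger at the endpoints of $I_s$ than at $\theta_s$, by (5) and the claim. Its minimum is thus attained in $I_s$, and (5) gives

$$\big|n_+g_i-(\Phi_s(\theta_s)-F(0))-a\xi_{i,s}\big|\le3\gamma a\qquad(i\in Q).$$

The term $\Phi_s(\theta_s)-F(0)$ does not depend on $i$. Also $J^*=O(mt^p)$, because all entries are $O(t)$. When the selector succeeds,

$$a\operatorname{def}(\mathcal D_Q)-6\gamma ak\le n_+\big(J(\mathcal D_Q)-J^*\big)=O(\varepsilon mt^{p+1}).$$

Choose $t=\lfloor cT_p\rfloor$ with a small constant $c$. If $t>t_0$, then $\operatorname{def}(\mathcal D_Q)\le k/100$ and $n_++1\le n$. Multiplying the data by $K$ makes them integers bounded by $W$, without changing the selection problem. Proposition 1 then gives $S=\Omega(Nt)=\Omega(mT_p)$. If $t\le t_0$, then $T_p=O(1)$ and the same bound follows from (4).

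The two constructions establish our lower bound.

**Proposition 2.** *Every online selector for the sparse $\ell_p$-center classifier uses $\Omega(M_p)$ bits of memory.*

**Remark 1 (Exact training).** Take $\varepsilon=0$, and let $p$ be any exponent other than an even integer, for instance $p=1$. Then naming even the single best feature requires $\Omega(mn)$ bits. The bound allows free access to random bits and advance knowledge of the class sizes. It also holds for balanced classes, since repeating the negative observation leaves (1) unchanged. $\star$

## 5 Training with optimal memory

We need a summary for many scalar streams whose error is governed by their *average* dispersion, which is not known in advance. The proof is in Section 7.2.

**Proposition 3 (Summaries with a shared budget).** *Consider $B\le m$ integer streams $z_1,\dots,z_B$, of length at most $n$ and with entries bounded by $mW$. Let $F_b(\theta)=\sum_j|z_{b,j}-\theta|^p$ and $V=\sum_b\min F_b$. For every $t\ge1$, a deterministic online algorithm with $\tilde O(Bt)$ bits provides, at any time, weighted point sets whose losses $\hat F_b$ satisfy*

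$$|\hat F_b(\theta)-F_b(\theta)|\le\frac{V}{Bt^{p+1}}\qquad\text{for all }b\text{ and all }\theta\in\mathbb R .$$

Dividing $\varepsilon$ by a constant changes $M_p$ by at most a constant factor. It therefore suffices to reach $(1+O(\varepsilon))J^*$, and we may assume that $\varepsilon$ is zero or a power of $1/2$.

We record two stability facts. By convexity, there is a constant $C_1\ge1$ with

$$(\alpha+\beta)^p\le(1+\lambda)\alpha^p+C_1\lambda^{1-p}\beta^p\qquad(\alpha,\beta\ge0,\ 0<\lambda\le1). \tag{6}$$

Applying this entrywise in both directions with $\lambda=\varepsilon$ gives

$$\|z-X_i\|^p=O(\varepsilon^p\tau)\ \Longrightarrow\ |f_z^\pm(\theta)-f_i^\pm(\theta)|=O(\varepsilon)\big(\tau+f_i^\pm(\theta)\big)\ \text{ for all }\theta. \tag{7}$$

A perturbation of the size in (7) changes the gain by $O(\varepsilon)(\tau+d_i)$. When discussing feature $i$, we call a point *near-optimal* for a class loss if its value exceeds the minimum by $O(\varepsilon)(\tau+v_i)$. Such perturbations preserve near-optimality.

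Second, suppose that estimates of the gains satisfy

$$|\hat g_i-g_i|=O(\varepsilon)(\tau+d_i)\qquad\text{for all }i, \tag{8}$$

and let $\mathcal D$ index $k$ largest estimates. By (2),

$$J(\mathcal D)-J^*\le O(\varepsilon)\sum_{i\in\mathcal D\triangle\mathcal D^*}(\tau+d_i)\le O(\varepsilon)\big(3J^*+J(\mathcal D)\big).$$

Hence $J(\mathcal D)\le(1+O(\varepsilon))J^*$. Using near-optimal centers on $\mathcal D$ adds only $O(\varepsilon)J^*$, again by (2). So we need estimates satisfying (8), together with near-optimal centers on $\mathcal D$.

### 5.1 High accuracy

For even $p$, the power sums of orders $0,\dots,p$ of each feature in each class determine all the $f_i^\pm$. They take $\tilde O(m)$ bits. For any $p$, storing the data takes $\tilde O(mn)$ bits. Both methods are exact.

For $\varepsilon>0$ we may instead apply Proposition 3 to each class, with $B=m$ and $t=\max\{1,(k/(m\varepsilon))^{1/(p+1)}\}$. By (2), every $f_i^\pm$ is then known with uniform error at most $J^*/(mt^{p+1})\le\varepsilon\tau$. This gives (8), and the minimizers of the approximate losses are near-optimal.

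The cheapest of these methods uses $\tilde O(M_p)$ bits when $\varepsilon\le(k/m)^{1/p}$, and $\tilde O(m)$ bits for larger $\varepsilon$.

### 5.2 Moderate accuracy: estimating the gains

Let $\varepsilon=2^{-\bar s}\ge(k/m)^{1/p}$. Put $\kappa=100(\bar s+1)=O(\log m)$ and $B=\lceil\kappa^2B_p\rceil$. If $B>m$, Section 5.1 already gives $\tilde O(B_p)$ bits, so assume $B\le m$.

We hash the features as in CountSketch [7]. As in the product-norm sketches of [3], each bucket holds a further summary, which here is nonlinear.

A *table* uses a hash function $h(i)=((\alpha i+\beta)\bmod P)\bmod B$, where $P\in(m,2m]$ is prime and $\alpha\ne0,\beta$ are uniform residues. Two features collide with probability at most $1/B$ [6], and every bucket contains at most $3m/B$ features. The table also uses $2\lceil p\rceil$-wise independent uniform signs $\sigma_i$, independent of $h$. These choices take $O(\log m)$ bits.

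For real numbers $a_l$ indexed by a subset of one bucket, we have

$$\mathbb E_\sigma\Big|\sum_l\sigma_la_l\Big|^p\le C\Big(\sum_la_l^2\Big)^{p/2}\le\Gamma\sum_l|a_l|^p,\qquad\Gamma=C(3m/B)^{\max\{p/2-1,\,0\}}. \tag{9}$$

The first step uses Jensen's inequality and Khintchine's inequality for the moment of order $2\lceil p\rceil$. The second compares the $\ell_2$ and $\ell_p$ norms. Our choice of $B$ gives

$$\Gamma/B=O\big(\varepsilon^p/(\kappa^2k)\big). \tag{10}$$

The table summarizes the rows $Y_b=\sum_{h(l)=b}\sigma_lX_l$ by Proposition 3 with $t=1$, separately in each class. The resulting error in the normalized losses is at most $\sum_bv(Y_b)/B$. Center each $X_l$ at its two class minimizers and apply (9). This bounds the expectation of $\sum_bv(Y_b)/B$ by $\Gamma J^*/B=O(\varepsilon^p\tau)$.

Let $\mu_l$ minimize $f_l^++f_l^-$, and define the noise row

$$E_i=\sigma_i\sum_{l\notin\mathcal D^*\cup\{i\},\ h(l)=h(i)}\sigma_l(X_l-\mu_l\mathbf 1).$$

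By (2), (9) and the collision bound, $\mathbb E\|E_i\|^p\le\Gamma J^*/B=O(\varepsilon^p\tau)$. Except with probability $k/B\le\kappa^{-2}$, no member of $\mathcal D^*\setminus\{i\}$ collides with $i$. By Markov's inequality, with probability at least $0.9$ the table is *good for $i$*, meaning that

$$\sigma_iY_{h(i)}=X_i+E_i+o_i\mathbf 1,\qquad\|E_i\|^p=O(\varepsilon^p\tau),\qquad\frac1B\sum_bv(Y_b)=O(\varepsilon^p\tau) \tag{11}$$

for some scalar offset $o_i$.

Let $\hat f_i^\pm$ be the summarized losses of $\sigma_iY_{h(i)}$. In a good table, (7) gives

$$|\hat f_i^\pm(\theta+o_i)-f_i^\pm(\theta)|=O(\varepsilon)\big(\tau+f_i^\pm(\theta)\big)\qquad\text{for all }\theta. \tag{12}$$

Gains are invariant under translation, so the gain computed from $\hat f_i^\pm$ satisfies (8). We keep an odd number $O(\log m)$ of independent tables, and let $\hat g_i\ge0$ be the median of their gains. By the Chernoff bound, (8) holds with probability at least $0.99$. This already gives a selector with $\tilde O(B_p)$ bits.

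### 5.3 Moderate accuracy: recovering the centers

By (12), a good table locates the centers only up to the offset $o_i$, which may be very large. We estimate this offset from observations that arrive after feature $i$ has become a candidate for selection.

*Marked observations.* For $s=0,\dots,\bar s$, set $\lambda_s=2^{-s}$ and $\eta_s=\lambda_s^{p-1}/(4C_1)$. At scale $s$, mark the $\nu$th observation of each class with probability $\min\{1,\kappa/(\eta_s\nu)\}$. Marks are independent of each other and of the tables.

After inserting a marked observation $j$, provided both classes have appeared, we do two things:

1. Estimate the pooled dispersion of every feature on the data seen so far, by taking medians over tables. Let $\mathcal C_s$ index the $\min\{m,\lfloor3k/\varepsilon^p\rfloor+1\}$ largest estimates.
2. For each $i\in\mathcal C_s$ and each table, store $\hat o_{i,s}=\sigma_iY_{h(i),j}-x_i^{(j)}$.

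This record replaces the previous one at scale $s$. Since $k/\varepsilon^p\le B_p$ in the present range, all records together take $\tilde O(B_p)$ bits.

Call an observation *late* at scale $s$ if its rank in its class exceeds $(1-\eta_s)n_\pm$. Each class has at least $\eta_sn_\pm$ late observations, so it has no late mark with probability at most $e^{-\kappa}$. A late observation $j$ is marked with probability at most $2\kappa w_j/\eta_s$.

Put $R_j=\sum_{l\notin\mathcal D^*}|x_l^{(j)}-\mu_l|^p$, so that $\sum_jw_jR_j\le J^*$. The expected sum of $R_j$ over late marks is then at most $2\kappa J^*/\eta_s$. By Markov's inequality and a union bound, the following holds at all scales with probability at least $0.98$. Both classes have a late mark, and the last marked observation $j_s$, which is then late, satisfies $R_{j_s}\le2\kappa^2J^*/\eta_s$. Fix marks with this property.

In a good table, $\hat o_{i,s}-o_i$ is entry $j_s$ of $E_i$. The $p$th absolute moment of that entry is at most $\Gamma R_{j_s}/B$. By (10), with probability at least $0.8$ a table satisfies both (11) and

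$$|E_{i,j_s}|^p=O(\varepsilon^p\lambda_s^{1-p}\tau). \tag{13}$$

With probability at least $0.99$, a majority of the tables do so for every pair $(i,s)$. We assume this event, which also implies (8).

*Features outside $\mathcal C_s$.* Let primes refer to the prefix of the data ending at $j_s$. In each class, the remaining observations have total weight at most $\eta_s\le1/4$. Thus $w_j\le w_j'\le2w_j$ on the prefix, and the bounds (11) hold there up to a factor $2$.

The quantity $d'(z)^{1/p}$ is a distance from the constant rows, so it is $1$-Lipschitz in the prefix norm. The estimates defining $\mathcal C_s$ therefore determine $(d_i')^{1/p}$ within $O(\varepsilon\tau^{1/p})$. Since $\sum_{i\notin\mathcal D^*}d_i'\le2k\tau$, at most $3k/\varepsilon^p$ features have $d_i'>\varepsilon^p\tau$. Consequently, every $i\notin\mathcal C_s$ has $d_i'=O(\varepsilon^p\tau)$.

For such an $i$, let $\mu'$ be its pooled center on the prefix. Form $\tilde X$ by replacing the prefix entries of $X_i$ with $\mu'$. Then $\|\tilde X-X_i\|^p\le d_i'$, so (7) applies to $\tilde X$. Either class loss of $\tilde X$ has the form

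$$\tilde f(\theta)=\bar w\,|\theta-\mu'|^p+\varphi(\theta),$$

where $\bar w\ge1/2$ and $\varphi$ collects terms of total weight at most $\eta_s$. Applying (6) to these terms with $\lambda=\lambda_s$ gives $\varphi(\mu')\le(1+\lambda_s)\varphi(\theta)+\frac14|\theta-\mu'|^p$. Hence

$$\tilde f(\mu')\le(1+\lambda_s)\tilde f(\theta)-\tfrac14|\theta-\mu'|^p\qquad\text{for all }\theta. \tag{14}$$

At $s=\bar s$ this yields $g(\tilde X)\le\varepsilon v(\tilde X)$, and so $g_i=O(\varepsilon)(\tau+d_i)$. We may therefore reset $\hat g_i=0$ outside $\mathcal C_{\bar s}$ without violating (8), and choose $\mathcal D\subset\mathcal C_{\bar s}$.

*The selected features.* For $i\in\mathcal D$, let $s$ be the smallest scale with $i\in\mathcal C_s$, and fix a class. Each table proposes the center $\hat\theta-\hat o_{i,s}$, where $\hat\theta$ minimizes its summarized loss.

Consider a table satisfying (11) and (13). Its proposal is $\theta-e$, where $\theta=\hat\theta-o_i$ is near-optimal by (12), and $e=E_{i,j_s}$. If $s=0$, then $|e|^p=O(\varepsilon^p\tau)$, and (7) shows that the proposal is near-optimal.

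If $s\ge1$, then $i\notin\mathcal C_{s-1}$. Form $\tilde f$ at scale $s-1$, and write $\lambda=\lambda_{s-1}\in[\varepsilon,1]$. The point $\theta$ is near-optimal for $\tilde f$, and $\tilde f(\theta)=O(\tau+v_i)$. From (14) and (13),

$$|\theta-\mu'|^p=O(\lambda)(\tau+v_i),\qquad |e|^p=O(\varepsilon^p\lambda^{1-p}\tau).$$

Apply (6) with parameter $\varepsilon/\lambda$ to the prefix term, and with parameter $\varepsilon$ to the other terms:

$$\begin{aligned}\tilde f(\theta-e)-\tilde f(\theta)&\le\frac\varepsilon\lambda|\theta-\mu'|^p+C_1\Big(\frac\varepsilon\lambda\Big)^{1-p}|e|^p+\varepsilon\varphi(\theta)+C_1\varepsilon^{1-p}\eta_{s-1}|e|^p\\&=O(\varepsilon)(\tau+v_i).\end{aligned}$$

By (7), the proposal is again near-optimal for the true loss. The sublevel sets of a convex function on the line are intervals, so the median of the proposals is near-optimal as well.

This completes the analysis, with success probability above $0.9$.

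**Proposition 4.** *The following procedure, run with $\varepsilon$ reduced by a suitable constant factor, is an online trainer with $\tilde O(M_p)$ bits of memory.*

1. *If $\varepsilon<(k/m)^{1/p}$ or $B>m$, use the cheapest method of Section 5.1.*
2. *Otherwise, maintain the tables of Section 5.2 and the records of Section 5.3.*
3. *Select the $k$ features of $\mathcal C_{\bar s}$ with the largest median gains.*
4. *For each selected feature and each class, output the median of the proposed centers.*

*Together with Proposition 2, this shows that the optimal memory for both online selection and online training is $\tilde\Theta(M_p)$.*

**Remark 2 (Comparison of the $\ell_1$ and $\ell_2$ criteria).** Formula (3) gives

$$M_1=\min\{k/\varepsilon,\sqrt{mk/\varepsilon},mn\},\qquad M_2=\min\{k/\varepsilon^2,m\}.$$

The two curves cross at $\varepsilon=k/m$. At $\varepsilon=\sqrt{k/m}$, the $\ell_1$ classifier needs about $\sqrt{mk}$ bits, whereas the $\ell_2$ classifier needs about $m$. The online method of [5] is optimal up to logarithmic factors for all $\varepsilon\le\sqrt{k/m}$. $\star$

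## 6 Conclusion

We determined the one-pass memory of sparse center classifiers for every exponent $p\ge1$ and every $k\le m/2$. At moderate accuracy, both classifiers of [5] can be trained with memory depending only polylogarithmically on the number of features. Exact training from a few statistics per feature is possible for even integer exponents and for no others. The precise logarithmic factors, and the best running time attainable within optimal memory, remain open.

## 7 Appendix

### 7.1 Proof of Proposition 1

The variable $\zeta_i=\xi_i-A/2$ is symmetric, is bounded by $A/2$, and has variance at least $A^2/12$. For an independent copy $\zeta_i'$,

$$\mathbb E\max\{\zeta_i,\zeta_i'\}=\tfrac12\mathbb E|\zeta_i-\zeta_i'|\ge\tfrac12\mathbb E|\zeta_i|\ge\mathbb E\zeta_i^2/A\ge A/12 .$$

Let $\Sigma^+$ and $\Sigma^-$ be the sums of the $k$ largest and the $k$ smallest $\zeta_i$ in a block $Q$. Pairing the indices gives $\mathbb E\Sigma^+\ge kA/12$, and symmetry gives $\mathbb E\Sigma^-=-\mathbb E\Sigma^+$. Conditionally on $(U,Z)$, the expectation of $\operatorname{def}(\mathcal D_Q)$ is at most $kA/100+(\Sigma^+-\Sigma^-)/3$. Thus

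$$\sum_{i\in Q}\mathbb E\big[\zeta_i\mathbf 1\{i\in\mathcal D_Q\}\big]\ge\frac{kA}{36}-\frac{kA}{100}\ge\frac{kA}{60}. \tag{15}$$

Let $O_i=(\Pi,\omega,(U_l)_{l\ne i})$, and let $\mathcal P_{i,a}$ be its law given $\xi_i=a$. Given $\xi_i$, the variable $O_i$ is independent of $U_i$. Let $\delta_i$ be the largest total variation distance among $\mathcal P_{i,0},\dots,\mathcal P_{i,A}$.

For $i\in Q$, the event $i\in\mathcal D_Q$ is determined by $O_i$. Since $\mathbb E\zeta_i=0$, the $i$th term of (15) is at most $A\delta_i/2$. The average of the $\delta_i$ is therefore at least $1/60$.

The metric $\operatorname{hel}(\mathcal P,\mathcal P')=\|\sqrt{\mathcal P}-\sqrt{\mathcal P'}\|_2$ is at least the total variation distance, and its square is at most the Kullback–Leibler divergence. Suppose a uniform bit selects a sample from $\mathcal P$ or $\mathcal P'$. Comparing both laws with their mixture shows that the bit and the sample have mutual information at least $\operatorname{hel}(\mathcal P,\mathcal P')^2/4$. The $Z_i$ are independent given $(U,\omega)$, so

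$$\begin{aligned}S&\ge I(Z;\Pi\mid U,\omega)\ge\sum_iI(Z_i;\Pi\mid U,\omega)=\sum_iI(Z_i;O_i\mid U_i)\\&\ge\sum_i\frac1{4A}\sum_{a=0}^{A-1}\operatorname{hel}(\mathcal P_{i,a},\mathcal P_{i,a+1})^2\ge\sum_i\frac{\delta_i^2}{4A^2}\ge\frac{|\mathcal I|}{14400\,A^2}.\end{aligned}$$

The next-to-last step uses the Cauchy–Schwarz and triangle inequalities. $\square$

### 7.2 Proof of Proposition 3

We use trees of cells with bounded capacity, as in [2], and Taylor expansions for distant cells, as in the fast multipole method [8]. Here the capacities depend on the cell lengths, and one threshold is shared by all streams. Let $r=\lfloor p\rfloor+2$, $\Lambda=\lceil\log_2(mnW)\rceil$ and $t'=C\Lambda t$, with $C$ a large constant.

*The structure.* Fix $L\in\{0,\dots,\Lambda\}$ and put $\rho=2^{pL}$. For each stream, the cells of level $\ell\le L$ are the sets $\mathbb Z\cap[2^\ell a,2^\ell(a+1))$ with $a\in\mathbb Z$. A cell has capacity $\lceil\rho2^{-p\ell}\rceil$ if $\ell\ge1$, and unlimited capacity if $\ell=0$.

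Each arriving value is assigned to the highest cell that contains it and is not full. A cell that has received values is *occupied*. It stores its address and the power sums of orders $0,\dots,r-1$ of its values, using $O(\Lambda)$ bits.

*Error.* Replace the values of each occupied cell by at most $r$ points of that cell, with nonnegative weights and the same power sums. Such points exist by Carathéodory's theorem for cones, and can be chosen from the stored sums alone. They define $\hat F_b$.

Level $0$ is represented exactly. A cell of level $\ell\ge1$ has total weight at most $2\rho2^{-p\ell}$. Fix $\theta$. Only $O(1)$ cells of this level lie within distance $2^\ell$ of $\theta$, and each contributes $O(\rho)$ to either loss.

For each $j\ge1$, there are $O(1)$ cells at distance between $j2^\ell$ and $(j+1)2^\ell$ from $\theta$. On such a cell, $z\mapsto|z-\theta|^p$ differs from its Taylor polynomial of degree $r-1$ by $O(2^{p\ell}j^{p-r})$. The polynomial contributes equally to both losses, so the error from the cell is $O(\rho j^{p-r})$. Since $r>p+1$, summing over $j$ and $\ell$ gives

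$$|\hat F_b(\theta)-F_b(\theta)|=O(L\rho). \tag{16}$$

*Size.* Call a cell of level $\ell$ *heavy* if it has received at least $\rho2^{-p\ell}$ values. Occupied cells of level $L$ are heavy. Every other occupied cell has a full, hence heavy, parent. So there are at most three times as many occupied cells as heavy cells.

Suppose stream $b$ has $N\ge8$ heavy cells of level $\ell$. For any $\theta$, at least $N/2$ of them lie at distance at least $N2^\ell/8$ from $\theta$. Hence $\min F_b=\Omega(\rho N^{p+1})$. Summing over levels and streams, and using concavity, bounds the number of occupied cells by

$$O\Big(\Lambda B\big(1+(V/(B\rho))^{1/(p+1)}\big)\Big). \tag{17}$$

*Choosing $L$ online.* Run all the structures in parallel. Discard a structure when it exceeds $C'\Lambda Bt'$ occupied cells, where $C'$ is a large constant. The total memory is $\tilde O(Bt)$.

At query time, let $L^*$ be the largest $L\ge0$ with $2^{pL}\le V/(Bt'^{\,p+1})$, or $0$ if there is none. We have $L^*\le\Lambda$, because $V\le Bn(mW)^p$. In either case $V\le2^{p(L^*+1)}Bt'^{\,p+1}$, so (17) shows that structure $L^*$ is within the size limit. The number of occupied cells never decreases, so this structure was never discarded.

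Answer from the surviving structure with the smallest $L$; then $L\le L^*$. If $L=0$, the answer is exact. Otherwise, (16) bounds the error by $O(\Lambda)V/(Bt'^{\,p+1})\le V/(Bt^{p+1})$. $\square$

## References

[1] A. Aghazadeh, R. Spring, D. LeJeune, G. Dasarathy, A. Shrivastava, and R. G. Baraniuk. MISSION: Ultra large-scale feature selection using Count-Sketches. arXiv:1806.04310, 2018.

[2] A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.

[3] A. Andoni, K. Do Ba, P. Indyk, and D. P. Woodruff. Efficient sketches for earth-mover distance, with applications. In *FOCS*, 2009.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4):702–732, 2004.

[5] G. C. Calafiore and G. Fracastoro. Sparse $\ell_1$ and $\ell_2$ center classifiers. arXiv:1911.07320, 2019 (the version cited here). Journal version: *IEEE Trans. Neural Netw. Learn. Syst.*, 33(3):996–1009, 2022.

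[6] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *J. Comput. Syst. Sci.*, 18(2):143–154, 1979.

[7] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[8] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73(2):325–348, 1987.

[9] Y. Li, H. Lin, and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. In *SODA*, 2023. arXiv:2211.07132.

[10] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theor. Comput. Sci.*, 12(3):315–323, 1980.

[11] E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In *FOCS*, 2011. arXiv:1110.4414.
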